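# HOW MANY HORIZONS CERTIFY ALL HORIZONS?

Claude

*Autonomous unpublished manuscript*

## Abstract

Correctness at every horizon cannot be checked one horizon at a time. We ask for the smallest fixed set of horizons on which any two $n$-state machines, reading uniformly random input, display a fraction $\alpha$ of their worst disagreement over all horizons. For every fixed $\alpha\in(0,1)$, its size is

$$\exp\Big((\kappa(\alpha)+o(1))\sqrt{2n\ln n}\Big),\qquad \kappa(\alpha)=\max\Big\{\alpha,\ \frac32-\frac1{2\alpha}\Big\}.$$

The exponent changes form at $\alpha=1/2$, and log-uniformly sampled horizons attain it. Two structural results give the upper bound. The pair-state operator has spectral gap $2^{-O(n)}$, although its hitting times can be $2^{\Omega(n^2)}$. Long before that operator converges, the cycles of a single word already control disagreement at nearby horizons.

## 1 Introduction

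A model can match its target at lengths 16, 256, and 4096 and fail at a length nobody tested. One very long test does not settle the matter, because the two outputs may have saturated by then.

Anonymous (2027) exhibits this effect with a prefix-trigger family and indexes length generalization by a *deployment protocol*, a set of horizons over which disagreement is maximized. A single horizon can miss the range in which two machines differ. The cumulative protocol catches that range, but only by including exponentially many horizons.

We study the protocols between these extremes. If only a bound on the number of states is known, how many horizons can stand in for all of them? Our answer passes through three reductions:

$$\boxed{\text{All horizons}\longrightarrow\text{Horizons up to }2^{O(n)}\longrightarrow\text{Local clocks}\longrightarrow\text{Prime residues.}}$$

The middle step is the main obstacle. A machine can keep time modulo a prime for exponentially many steps and then lose its phase on a rare trigger. Such a clock is absent from the limiting behavior, yet it can determine the worst horizon.

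We prove four results:

- **Horizon complexity.** We determine the optimal protocol size, including the leading constant in the exponent.
- **Small protocols.** Quasi-polynomial size captures a fraction $n^{-1/2}$ of the worst disagreement, which is optimal up to polylogarithmic factors. For counter-free machines it captures almost all of it.
- **Pair-state gap.** Joint execution relaxes in time $2^{O(n)}$, so the largest horizon needed is $2^{\Theta(n)}$.
- **Local clocks.** Near any sufficiently late horizon, disagreement is bounded below by a mixture of comparisons between clocks whose periods sum to at most $2n$.

## 2 Related Work

The protocol metric and its pair-state formula come from Anonymous (2027). Quantitative length-generalization theory bounds the training lengths needed for automata and Transformers (Chen et al., 2025; Henry et al., 2026). For automata, length $2n-2$ reveals whether two machines differ, but their disagreement there may be exponentially smaller than at its worst. Our question is an instance of sampling discretization of the uniform norm. A general $N$-dimensional space can be discretized within a constant factor by $e^{O(N)}$ points, and some spaces need exponentially many (Kashin et al., 2021). For the pair-state recurrence this gives $e^{O(n^2)}$ horizons. Alternatively, $O(N)$ points lose a factor $O(\sqrt N)$, here $O(n)$, but they depend on the machines (Krieg et al., 2024). Landau's function governs the eventually periodic behavior of unary automata (Chrobak, 1986; Milani & Pighizzini, 2001; Bianchi & Pighizzini, 2012). Those normal forms do not control the transient probabilities needed here. Our lower bound builds on the prime-cycle device of Stockmeyer & Meyer (1973). Our gap proof uses the stationary weights of Friedman (1990) and a dimension argument like that of Kari (2003). Gusev (2014) showed that synchronization by random input can take exponential time.

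## 3 Theory: Faithful Deployment Protocols

Fix an alphabet $\Sigma$ of size $b\ge2$ and a finite output set containing $0$ and $1$. Implied constants may depend on both. Let $\mathcal H_n$ be the deterministic Moore machines with at most $n$ states. For $\mathcal K\subseteq\mathbb N=\{0,1,\dots\}$, define

$$d_t(f,g)=\Pr_{x\sim\mathrm{Unif}(\Sigma^t)}[f(x)\ne g(x)],\qquad d_{\mathcal K}(f,g)=\sup_{t\in\mathcal K}d_t(f,g).$$

A protocol $\mathcal K$ is **$\alpha$-faithful** if $d_{\mathcal K}(f,g)\ge\alpha\, d_{\mathbb N}(f,g)$ for all $f,g\in\mathcal H_n$. The **horizon complexity** $\mathrm{HC}_n(\alpha)$ is the least size of such a protocol. Write $\Lambda_n=\sqrt{2n\ln n}$. Throughout, $n$ is sufficiently large.

### 3.1 Size: how many horizons are needed

**What does a fixed fraction of the worst disagreement cost?**

**Theorem 3.1 (Horizon complexity).** *For every fixed $\alpha\in(0,1)$,*

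$$\lim_{n\to\infty}\frac{\ln \mathrm{HC}_n(\alpha)}{\Lambda_n}=\kappa(\alpha)=\begin{cases}\alpha,&\alpha\le1/2,\\[2pt] \dfrac32-\dfrac1{2\alpha},&\alpha\ge1/2.\end{cases}$$

For $\alpha\le1/2$, the hardest machines distribute their errors among prime clocks, and a test must catch an $\alpha$ fraction of the clocks in phase. For $\alpha>1/2$, they also disagree when two clocks are both in phase or both out of phase. Partial alignment then removes some disagreement, so more clocks must be aligned.

Faithfulness transfers to the teaching, active-query, and passive-sampling costs of Anonymous (2027). Each is the cost of reducing a version-space radius or diameter to a tolerance $\epsilon$.

**Corollary 3.2 (All-horizon information demand).** *If $\mathcal K$ is $\alpha$-faithful, then for every subclass of $\mathcal H_n$ and every observation channel, each such cost $\mathsf C$ satisfies*

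$$\mathsf C^{\mathcal K}_{\epsilon}\le \mathsf C^{\mathbb N}_{\epsilon}\le \mathsf C^{\mathcal K}_{\alpha\epsilon}.$$

Indeed, radii and diameters inherit the inequalities $\alpha d_{\mathbb N}\le d_{\mathcal K}\le d_{\mathbb N}$.

**When do far fewer horizons suffice?** Call a machine *counter-free* if, for every word, all cycles of the induced map on states have length one.

**Theorem 3.3 (Quasi-polynomial protocols).**

1. *We have $\mathrm{HC}_n\big(1/(10\sqrt n)\big)\le e^{O(\ln^4n)}$. Conversely, $\ln\mathrm{HC}_n(\alpha)=\Omega\big(\alpha\sqrt{n/\ln n}\big)$ uniformly in $\alpha\in(0,1)$.*
2. *An explicit protocol of size $e^{O(\ln^4 n)}$ is $(1-O(1/\ln n))$-faithful for all counter-free pairs in $\mathcal H_n$.*

Appendix C proves both theorems from the results below.

### 3.2 Reach: how late the horizons must be

**Can joint execution be much slower than either machine?** Let $P$ be the transition matrix on $Z=Q_f\times Q_g$ when both machines read the same uniform letter. Its hitting times can be very large. If the machines count the current run of one letter modulo $n$ and $n-1$, then reaching $(n-1,n-2)$ from $(0,0)$ requires a run of length $n(n-1)-1$. This takes $b^{\Omega(n^2)}$ steps. Relaxation is always much faster.

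**Theorem 3.4 (Pair-state gap).** *For all $f,g\in\mathcal H_n$, every eigenvalue $\lambda$ of $P$ satisfies $|\lambda|=1$ or $|\lambda|\le1-b^{-6n}$.*

**Corollary 3.5 (Last necessary horizon).** *The protocol $\{0,\dots,b^{7n}\}$ is $(1-1/n)$-faithful. Every $\alpha$-faithful protocol contains a horizon at least $\alpha b^{n-1}$, and no finite protocol is $1$-faithful.*

The proof rounds a slowly decaying eigenfunction to an exact relation between the machines. That relation can be checked in dimension $2n$ rather than $n^2$. Appendix A gives the details.

### 3.3 Structure: clocks before convergence

**Which horizons near a bad horizon are also bad?** Fix periods $c_1,\dots,c_h\le n$ with $\sum_i c_i\le2n$. A **clock mixture** is a finite sum

$$F(j)=\sum_e \mu_e\,\mathbf 1\{A_e(j)\ne B_e(j)\},\qquad j\in\mathbb Z.$$

Here $\mu_e\ge0$, each of the output sequences $A_e,B_e$ has a period among the $c_i$, and $A_e(0)\neq B_e(0)$. In particular, $0\le F\le F(0)$.

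**Theorem 3.6 (Local clock form).** *There is $L_n=e^{O(\ln^4n)}$ with the following property. Let $f,g\in\mathcal H_n$, $D=d_{\mathbb N}(f,g)$, and $L_n\le t^*\le b^{7n}$. Then some clock mixture satisfies*

$$F(0)\ge d_{t^*}-O(D/\ln n),\qquad d_{t^*+j}\ge F(j)-D/n\quad(0\le j\le t^*/L_n).$$

*Its periods are the cycle lengths of one word acting on $Q_f\sqcup Q_g$.*

The errors are relative to $D$, which may be exponentially small. The sharp exponent in Theorem 3.1 needs two further features: the window is proportional to $t^*$, and all clocks share one budget of $2n$ states. Appendix B proves the theorem.

## 4 Discussion

Table 1 collects the resulting evaluation designs.

| Machines | Fraction captured | Number of horizons | Placement |
|---|---|---|---|
| Arbitrary | $1$ | Infinite | – |
| Arbitrary | Fixed $\alpha<1$ | $e^{(\kappa(\alpha)+o(1))\Lambda_n}$ | Log-uniform random |
| Arbitrary | $1/(10\sqrt n)$ | $e^{O(\ln^4n)}$ | Log-uniform random |
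| Counter-free | $1-o(1)$ | $e^{O(\ln^4n)}$ | Geometric grid |

*Table 1: Protocols that stand in for all horizons.*

Saturation defeats a single endpoint, but it does not explain the stretched-exponential cost. Counter-free machines can trigger and saturate, and a fine geometric grid handles them. The cost comes from periodicity.

The results assume uniform inputs and a state bound on both computations. They count horizons, and they do not count the samples needed at each horizon. The general upper bounds use randomized constructions. We have not determined the base of the last necessary horizon, which lies between $b$ and $b^7$, or whether Theorem 3.3 holds with polynomial size.

## 5 Conclusion

For bounded-state machines, a finite protocol approximates all-horizon deployment within any fixed factor. It must reach lengths $2^{\Theta(n)}$, but it needs only $\exp((\kappa(\alpha)+o(1))\sqrt{2n\ln n})$ of them, and no smaller exponent is possible.

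## A Reach

In all appendices, $N=n^2\ge|Z|$, and $zx$ is the state reached from $z$ on the word $x$. Let $m$ indicate the pair states with unequal outputs, and put $a_z(t)=(P^tm)(z)$. Then $d_t=a_{z_0}(t)$ for the initial pair $z_0$. We write $D=d_{\mathbb N}(f,g)$. Statements about disagreement are trivial when $D=0$, so we assume $D>0$ in proving them.

We use the prime number theorem and two other classical facts.

- **Landau's bound** (Landau, 1903). Positive integers with sum at most $2n$ have least common multiple at most $e^{(1+o(1))\Lambda_n}$.
- **Zero test** (Schützenberger, 1961). Suppose $x\mapsto u^\top M_{x_1}\cdots M_{x_{|x|}}v$, with $k\times k$ complex matrices, vanishes on all words shorter than $k$. Then it vanishes on all words.

Applying the zero test to $f-g$ shows that $D\ge b^{-2n}$.

### A.1 Random words reach minimal rank

Call $w$ *minimal* for a machine with state set $Q$ if it minimizes $|Qw|$. Every word containing a minimal factor is minimal.

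**Lemma A.1.** *For a machine in $\mathcal H_n$, a uniform word of length $n^6b^{3n}$ is minimal with probability at least $1-2^{-\lfloor n^2/8\rfloor}$.*

*Proof.* Let $Q^\circ$ be the union of the closed communicating classes. The Markov chain tree theorem, applied to each class, gives a stationary vector $\pi$ on $Q^\circ$ with integer entries in $[1,b^n]$. For $S\subseteq Q^\circ$, let $Sx^{-1}=\{q\in Q^\circ:qx\in S\}$. As uniform letters are prepended to $x$, the weight $\pi(Sx^{-1})$ is an integer martingale in $[0,nb^n]$.

Call $S$ *stable* if $\pi(Sx^{-1})=\pi(S)$ for every $x$. Preimages of stable sets are stable. If $M_x$ is the transition matrix of $x$ on $Q^\circ$, then

$$\pi(Sx^{-1})-\pi(S)=\pi^\top M_x\Big(\mathbf 1_S-\tfrac{\pi(S)}{\pi(Q^\circ)}\mathbf 1\Big).$$

By the zero test, an unstable set changes weight under some word shorter than $n$. Thus $n$ steps from an unstable set increase the conditional second moment by at least $b^{-n}$. The probability of remaining unstable after $kn$ steps is therefore at most $n^2b^{3n}/k$.

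Take $k=4n^3b^{3n}$. With probability at least $3/4$, all fibers $\{q\}w^{-1}$ of a uniform word $w$ of length $kn$ are stable. In that case every nonempty fiber has a nonempty preimage under every $x$, so

$$|Q^\circ w|=|Q^\circ xw|\le|Qx|.$$

An independent prefix of length $kn$ maps $Q$ into $Q^\circ$ except with probability at most $n(1-b^{-n})^k\le1/4$. A word of length $8n^4b^{3n}$ is consequently minimal with probability at least $1/2$. Apply this to $\lfloor n^2/8\rfloor$ disjoint blocks. □

### A.2 The spectral gap

*Proof of Theorem 3.4.* Suppose $Ph=\lambda h$, with $\|h\|_\infty=1$ and $1-b^{-6n}<|\lambda|<1$. Put $\omega=\lambda/|\lambda|$ and $T=n^6b^{3n}$.

**Approximate transport.** Let $u,v$ be independent uniform words of length $T$, and let $I_u=Q_fu\times Q_gu$. If $u$ and $v$ are minimal for both machines, then $z\mapsto zxv$ is a bijection $I_u\to I_v$ for every word $x$.

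Take $x$ uniform of length $\ell\le2n$, and put $t=\ell+T$. The sets $I_u$ and $I_v$ have the same law, so Lemma A.1 gives

$$\mathbb E\sum_{z\in I_u}|h(zxv)|^2\le\mathbb E\sum_{z\in I_u}|h(z)|^2+2^{-\Omega(n^2)}.$$

Also $\mathbb E[h(zxv)\mid u]=\lambda^th(z)$. Expanding the square yields

$$\mathbb E\sum_{z\in I_u}|h(zxv)-\omega^th(z)|^2\le2N(1-|\lambda|^t)+2^{-\Omega(n^2)}\le n^{O(1)}b^{-3n}.$$

Sum over all words of length at most $2n$ and apply Markov's inequality. With probability $1-o(1)$, both $u$ and $v$ are minimal and

$$|h(zxv)-\omega^{|x|+T}h(z)|\le b^{-n/3}\qquad(z\in I_u,\ |x|\le2n).\tag{1}$$

If $|h(z_*)|=1$, then $\mathbb E|h(z_*u)|\ge|\lambda|^T=1-o(1)$. We can therefore fix a minimal $u$ such that $z_1=z_*u$ has $|h(z_1)|\ge1/2$, and such that at least $9/10$ of the words $v$ are minimal and satisfy (1). Consider any such $v$.

**Rounding.** Write $\approx$ for equality up to $n^{O(1)}b^{-n/3}$. For every word $x$, define a permutation $\sigma_x$ of $I_u$ by $\sigma_x(z)v=zxv$. Applying (1) to $x$ and to the empty word gives

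$$h(\sigma_xz)\approx\omega^{|x|}h(z)\qquad(|x|\le2n).$$

Follow the cycle of $z_1$ under $\sigma_a$ for one letter $a$. This shows $\omega^c\approx1$ for some $1\le c\le N$. Hence $\omega\approx\zeta$ for a root of unity $\zeta$ of order at most $N$. Distinct such roots are at least $N^{-2}$ apart, so $\zeta$ is unique and does not depend on $v$.

Let $O$ be the orbit of $z_1$ under $\{\sigma_x:|x|\le2n\}$. Each $z\in O$ is reached in fewer than $N$ steps. Thus $h(z)\approx\psi(z)h(z_1)$ for a unique power $\psi(z)$ of $\zeta$. Set $\psi=0$ on $I_u\setminus O$. Uniqueness gives the exact identity

$$\psi(\sigma_xz)=\zeta^{|x|}\psi(z)\qquad(z\in I_u,\ |x|\le2n).\tag{2}$$

**From short words to all words.** The map $\sigma_x$ acts separately on the two coordinates. Its permutation matrices are $E^f_x(p,p')=\mathbf 1\{pxv=p'v\}$ and the analogous $E^g_x$. Regard $\psi$ as a matrix $\Psi$ indexed by $Q_fu\times Q_gu$. Then (2) reads $E_x^f\Psi(E_x^g)^\top=\zeta^{|x|}\Psi$, or equivalently

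$$E^f_x\Psi-\zeta^{|x|}\Psi E^g_x=0.$$

The entries of $E^f_x$ and $E^g_x$ are fixed linear functions of the transition matrices $M^f_x$ and $M^g_x$. More precisely, each entry of the last display has the form

$$u_1^\top M_x^fv_1-\zeta^{|x|}u_2^\top M_x^gv_2,$$

with vectors independent of $x$. This is computed by the matrices $M_a^f\oplus\zeta M_a^g$, of dimension at most $2n$. The zero test extends (2) to every word.

**Contradiction.** For every $x$, we now have $\sigma_xz_1\in O$ and

$$h(z_1xv)=h(\sigma_x(z_1)v)\approx\omega^Th(\sigma_xz_1)\approx\omega^T\zeta^{|x|}h(z_1).$$

The error bound does not depend on $|x|$. Average over $x\in\Sigma^\ell$ and over all $v$, including the exceptional tenth. This gives $|\lambda|^{\ell+T}\ge\frac9{20}-\frac1{10}-o(1)$ for every $\ell$, contradicting $|\lambda|<1$. □

*Proof of Corollary 3.5.* Let $M$ be the least common multiple of the cycle lengths of one fixed letter on $Q_f\sqcup Q_g$. Landau's bound gives $M\le b^{7n}/4$. Every closed class of $P$ contains a cycle of that letter, so its period divides $M$. Therefore $\Pi=\lim_kP^{Mk}$ exists and is the spectral projection for the unit-modulus eigenvalues.

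Put $E=P-P\Pi$. For $t\ge1$ we have $P^t=P^t\Pi+E^t$, and the first term has period $M$. The entries of $E$ lie in $[-1,1]$, so the strictly triangular part of its Schur form has norm at most $N$. For $t\ge b^{7n}/2$, Theorem 3.4 gives

$$\|E^t\|_2\le\sum_{i<N}\binom tiN^i(1-b^{-6n})^{t-i}\le e^{-b^n/3}.$$

Every $t>b^{7n}$ is congruent modulo $M$ to some $t'\in[b^{7n}/2,b^{7n}]$. Then $|d_t-d_{t'}|\le2ne^{-b^n/3}\le D/n$, proving faithfulness.

For the other claims, compare the constant-zero machine with the $n$-state machine that outputs one forever after seeing $n-1$ consecutive copies of a fixed letter. Here $d_t\le tb^{1-n}$ and $d_t<1$, while $d_t\to1$. □

## B Local Clocks

Set

$$\gamma=n^{-10},\quad R=2\lfloor\log_2N\rfloor+2,\quad \beta=5R\gamma^{-R-1},\quad J=\lceil\ln^2n\rceil,\quad K=\gamma^{-2R-6},$$

and let $L_n=(K+1)R\beta^J=e^{O(\ln^4n)}$. Given $t^*$, put

$$W=\lfloor t^*/L_n\rfloor,\qquad T_k=W\beta^k\quad(0\le k\le J),\qquad H=RT_J.$$

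Thus $t^*\ge(K+1)H$. Let $(Z_t)$ be the pair chain started at $z_0$, and let $\pi_t$ be its law at time $t$.

### B.1 Most time scales have a trap

**Lemma B.1.** *Fix $z\in Z$. For all but at most $\log_2N$ indices $k\in\{1,\dots,J\}$, the following holds with $C=T_k^{-1}\sum_{i=1}^{T_k}P^i$. There are a state $x$ and a time $i_0\le(R-2)T_J$ such that $P^{i_0}(z,x)\ge\gamma^{R-2}$, the set*

$$G=\{y:C(x,y)\ge\gamma\}$$

*is nonempty, and $C(y,Z\setminus G)\le2N\gamma$ for every $y\in G$.*

*Proof.* Draw a scale-$k$ edge $y\to y'$ if $P^i(y,y')\ge\gamma$ for some $0\le i\le T_k$. Let $U_k^r(y)$ be the set reachable from $y$ by at most $r$ such edges. These sets increase with $k$ and $r$.

Start with $(x,r)=(z,R)$ and process $k=J,\dots,1$. Say that scale $k$ *splits* if some $u,v\in U_k^2(x)$ satisfy

$$U_{k-1}^{r-2}(u)\cap U_{k-1}^{r-2}(v)=\emptyset.$$

In that case, replace $x$ by whichever of $u,v$ has the smaller set, and replace $r$ by $r-2$. Otherwise keep $(x,r)$.

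The quantity $|U_k^r(x)|$ never increases along this process, and it at least halves at each split. There are therefore at most $\lfloor\log_2N\rfloor$ splits, and $r\ge2$ throughout. The current $x$ is always within $R-2$ scale-$J$ edges of $z$, which supplies $i_0$.

Consider a scale that does not split. The set $G$ is nonempty because $N\gamma<1$. For $y\in G$, let $\sigma=C(x,\cdot)-C(y,\cdot)$. Its positive and negative parts have equal mass, and $\|\sigma P^i-\sigma\|_1\le4i/T_k$. Entrywise,

$$\sigma^+P^i\ge(\sigma P^i)^+\ge\sigma^+-|\sigma P^i-\sigma|.$$

Since $\sigma^+P^i$ and $\sigma^+$ have the same mass, every state $q$ satisfies

$$\sigma^+(q)\ge(\sigma^+P^i)(q)-4i/T_k.\tag{3}$$

The same holds for $\sigma^-$.

Suppose $\|\sigma^+\|_1>N\gamma$. Then some $u,v$ have $\sigma^+(u)\ge\gamma$ and $\sigma^-(v)\ge\gamma$, and both lie in $U_k^2(x)$. As the scale does not split, they reach a common state $q$, each with probability at least $\gamma^R$ at some time at most $RT_{k-1}$. By (3), both $\sigma^+(q)$ and $\sigma^-(q)$ are at least $\gamma^{R+1}-4R/\beta>0$, which is impossible.

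Hence $C(y,Z\setminus G)\le C(x,Z\setminus G)+N\gamma\le2N\gamma$. □

### B.2 Some window reveals little about the future

**Lemma B.2.** *There are a decomposition $t^*=t_1+\tau+H$, with $t_1\ge0$ and $\tau\ge H$, and numbers $\epsilon_z\ge0$, such that*

$$\sum_z\pi_{t_1}(z)\epsilon_z=O\big(N\sqrt{n/K}\big)D$$

*and, for all $z,z'\in Z$, $0\le i\le H$, and $t\ge\tau$,*

$$P^i(z,z')\,|a_{z'}(t-i)-a_z(t)|\le\epsilon_z.\tag{4}$$

*Proof.* Put $t_0=t^*-H\ge KH$ and $\rho(y)=\sup_ta_y(t)\le1$. Fix $y$ with $p=\pi_{t_0}(y)>0$. Since $d_{t_0+t}\ge p\,a_y(t)$, we have $p\rho(y)\le D$.

The variables $Y_k=P^{t_0-kH}(Z_{kH},y)$, for $0\le k\le K$, form a martingale in $[0,1]$ with $Y_0=p$. The relative entropies between the successive densities $Y_k/p$ telescope:

$$\sum_{k<K}\frac1p\,\mathbb E\Big[Y_{k+1}\ln\frac{Y_{k+1}}{Y_k}\Big]=\frac{\mathbb E[Y_K\ln Y_K]-p\ln p}{p}\le\ln\frac1p.$$

Pinsker's inequality and Cauchy–Schwarz give

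$$\frac{\rho(y)}K\sum_{k<K}\mathbb E|Y_{k+1}-Y_k|\le p\rho(y)\sqrt{\frac{2\ln(1/p)}K}\le D\sqrt{\frac{2\ln(e/D)}K}.$$

The last step uses $p\rho(y)\le\min\{p,D\}$ and the monotonicity of $x\sqrt{\ln(e/x)}$ on $(0,1]$. Recall that $\ln(e/D)=O(n)$.

Sum over $y$ and choose a $k$ at which the sum is at most its average. With $t_1=kH$ and $\tau=t_0-t_1$, the first claim holds for

$$\epsilon_z=\sum_{z'}P^H(z,z')\sum_y\rho(y)\,\big|P^{\tau-H}(z',y)-P^\tau(z,y)\big|.$$

By Jensen's inequality, replacing $H$ by $i\le H$ in this expression cannot increase it. Finally,

$$a_{z'}(t-i)-a_z(t)=\sum_y\big(P^{\tau-i}(z',y)-P^\tau(z,y)\big)a_y(t-\tau),$$

which gives (4). □

### B.3 Pumping one word

The next lemma is a standard consequence of the diameter bound for dense graphs.

**Lemma B.3.** *Let $\mathcal A\subseteq\{1,\dots,T\}$ have $|\mathcal A|\ge\gamma T/2\ge2$, and let $e=\gcd(\mathcal A-\mathcal A)$. Then $e\le4/\gamma$. For $k\ge1$, every multiple of $e$ in $[-kT,kT]$ is a sum of $O(k/\gamma)$ elements of $\mathcal A-\mathcal A$.*

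*Proof.* Put $\Delta=\max\mathcal A-\min\mathcal A$. Then $T\ge\Delta\ge e(|\mathcal A|-1)\ge e\gamma T/4$.

The image of $\mathcal A-\mathcal A$ in $e\mathbb Z/\Delta\mathbb Z$ is a symmetric generating set with at least $\gamma T/4$ elements. Along a geodesic in its Cayley graph, every third vertex has a neighborhood disjoint from the others. The diameter is thus at most $12/\gamma$. Match the desired residue with that many summands, and remove the remainder with $O(k/\gamma)$ copies of $\pm\Delta$. □

*Proof of Theorem 3.6.* Take $t_1,\tau,\epsilon_z$ from Lemma B.2, so that

$$d_{t^*+j}=\sum_z\pi_{t_1}(z)\,a_z(\tau+H+j).\tag{5}$$

**A common scale.** By averaging, some $k$ has the following property: the states for which $k$ is exceptional in Lemma B.1 contribute at most $D\log_2N/J=O(D/\ln n)$ to (5) at $j=0$. Fix this $k$ and put $T=T_k$. Call the other states *good*, and write $G_z$ for the set supplied by Lemma B.1.

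**A common word.** Draw a length uniformly from $\{1,\dots,T\}$, and then a uniform word $w$ of that length. Except with probability at most $2N^3\gamma+N^2\gamma=O(n^{-4})$,

$$G_zw\subseteq G_z\ \text{ for every good }z,\qquad P^{|w|}(y,yw)\ge\gamma\ \text{ for every }y\in Z.$$

The length is a prime exceeding $T/2$ with probability $\Omega(1/\ln T)=\Omega(1/n)$. Fix a word with all three properties.

Let $M$ be the least common multiple of the cycle lengths of $w$ on $Q_f\sqcup Q_g$. Since $|w|$ is a prime larger than $4/\gamma>n$, it is invertible modulo $M$. Define $\ell(j)\in\{0,\dots,M-1\}$ by $\ell(j)|w|\equiv j\pmod M$.

**Exchanging time for copies of the word.** Fix a good $z$, with its $x$ and $i_0$, and put $\eta=2\epsilon_z\gamma^{-R}$. For $y\in G_z$, the set

$$\mathcal A_y=\{1\le i\le T:P^i(x,y)\ge\gamma/2\}$$

has at least $\gamma T/2$ elements. For $i\in\mathcal A_y$, both $P^{i_0+i}(z,y)$ and $P^{i_0+i+|w|}(z,yw)$ are at least $\gamma^R/2$, and both times are at most $H$. Thus (4) gives, for $t\ge\tau$,

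$$|a_y(t-i_0-i)-a_z(t)|\le\eta,\qquad |a_{yw}(t-i_0-i-|w|)-a_z(t)|\le\eta.\tag{6}$$

Consequently, for $t,t'\ge\tau$,

$$|a_{yw}(t)-a_y(t+|w|)|\le2\eta,\tag{7}$$

$$|a_y(t)-a_y(t')|\le2\eta\quad\text{if }t-t'\in\mathcal A_y-\mathcal A_y.\tag{8}$$

Because $w$ maps $G_z$ into itself, some $y=y_z\in G_z$ lies on a $w$-cycle. Its length $c\le N$ divides $M$. Fix $i\in\mathcal A_y$, and set

$$\tau_z=\tau+H-i_0-i\ge\tau,\qquad e=\gcd(\mathcal A_y-\mathcal A_y)\le4/\gamma.$$

The prime $|w|$ is coprime to $ce$. Given $0\le j\le W$, choose $0\le\ell<ce$ with $\ell|w|\equiv j\pmod{ce}$. Then $yw^\ell=yw^{\ell(j)}$. We compare, in order,

$$a_{yw^\ell}(\tau_z),\qquad a_y(\tau_z+\ell|w|),\qquad a_y(\tau_z+j),\qquad a_z(\tau+H+j).$$

The first comparison uses (7) exactly $\ell$ times. For the second, $j-\ell|w|$ is a multiple of $e$ of absolute value at most $ceT$. Lemma B.3 writes it as a sum of $O(ce/\gamma)$ differences. Apply (8) to the positive differences first, so that every intermediate time is at least $\tau$. The third comparison is (6). Altogether,

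$$\big|a_{y_zw^{\ell(j)}}(\tau_z)-a_z(\tau+H+j)\big|=O(N\gamma^{-R-2})\,\epsilon_z.\tag{9}$$

**The mixture.** Define

$$F(j)=\sum_{z\text{ good}}\pi_{t_1}(z)\,a_{y_zw^{\ell(j)}}(\tau_z).$$

By Lemma B.2 and the choice of $K$, the weighted sum of the errors in (9) is $O(N^2\sqrt n\,\gamma)D\le D/n$. Comparing with (5) gives both inequalities of the theorem.

If $y_z=(p,q)$, then $a_{y_zw^{\ell(j)}}(\tau_z)$ is the average, over $v\in\Sigma^{\tau_z}$, of the indicator that $pw^{\ell(j)}v$ and $qw^{\ell(j)}v$ have different outputs. These outputs depend on $j$ only modulo the $w$-cycle lengths of $p$ and $q$, respectively. Delete the indicators that vanish at $j=0$. This preserves $F(0)$, cannot increase any $F(j)$, and leaves a clock mixture. □

## C Protocol Size

The inverse of $\kappa$ on $(0,1)$ is

$$\varphi(s)=\min\Big\{s,\frac1{3-2s}\Big\}.$$

For a clock mixture, let $\bar F(q)$ be its mean over the multiples of $q$.

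### C.1 Aligning a fraction of the primes

**Lemma C.1.** *Fix $s\in(0,1)$. Every clock mixture has a modulus $q\le e^{(s+o(1))\Lambda_n}$ with $\bar F(q)\ge(\varphi(s)-o(1))F(0)$. The error terms are uniform over mixtures.*

*Proof.* Let $M$ be the least common multiple of the periods. Call a prime *exceptional* if it is at most $n^{0.4}$ or divides a period larger than $n^{0.8}$. There are $O(n^{0.4})$ exceptional primes. Their contribution $M_0$ to $M$ therefore has $\ln M_0=O(n^{0.4}\ln n)$.

Each period has at most one other prime factor, counted with multiplicity. Hence $M=M_0\prod_{p\in\mathcal P}p$ for a set $\mathcal P$ of nonexceptional primes. On multiples of $M_0$, each $A_e$ and each $B_e$ depends on at most one residue $j\bmod p$, with $p\in\mathcal P$.

Put $\theta=\varphi(s)/s\le1$. With probability $\theta$, select each $p\in\mathcal P$ independently with probability $s$. Otherwise select none. Let $q$ be $M_0$ times the product of the selected primes, and let $j$ be a uniform multiple of $q$ modulo $M$. The selected residues of $j$ are zero, and the others are independent and uniform.

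We claim that $\Pr[A_e(j)\ne B_e(j)]\ge\varphi(s)$ for every $e$. If the two clocks involve no prime, they always disagree. If they involve one prime in total, they disagree whenever it is selected, which has probability $\theta s=\varphi(s)$.

Otherwise they depend on distinct primes. Merge the outputs into two classes that separate $A_e(0)$ from $B_e(0)$, which can only reduce disagreement. Let $u$ and $v$ be the probabilities that the respective clocks leave their initial classes at a uniform residue. The merged outputs agree when exactly one clock changes class. Their disagreement probability is therefore

$$\theta\big[1-(1-s)(u+v)+2(1-s)^2uv\big]+(1-\theta)\big[1-u-v+2uv\big].$$

This is affine in each of $u$ and $v$, so it is minimized at a corner of $[0,1]^2$. The corner values are $1$, $\varphi(s)$, $\varphi(s)$, and $1-2\varphi(s)(1-s)$. The last is at least $\varphi(s)$ because $\varphi(s)\le1/(3-2s)$. This proves the claim, and hence $\mathbb E\bar F(q)\ge\varphi(s)F(0)$.

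Under independent selection, $\ln q$ has mean at most $\ln M_0+s\ln M$ and variance at most $\ln n\ln M$. Landau's bound and Chebyshev's inequality give $\ln q\le(s+o(1))\Lambda_n$ with probability $1-o(1)$. Since $\bar F(q)\le F(0)$, discarding the other outcomes costs $o(1)F(0)$. □

### C.2 Log-uniform horizons

For $\Gamma\ge L_n$, form $\mathcal K_\Gamma$ by including $0$ and including each $1\le t\le2b^{7n}$ independently with probability $\min\{1,\Gamma/t\}$. With probability at least $1/2$, its size is $O(n\Gamma)$. There are $e^{O(n\ln n)}$ pairs of machines. A faithful protocol of that size therefore exists if each pair violates faithfulness with probability at most $e^{-n^2}$.

For a given pair, Corollary 3.5 supplies $t^*\le b^{7n}$ with $d_{t^*}\ge(1-1/n)D$. If $t^*\le\Gamma$, it belongs to $\mathcal K_\Gamma$, and nothing more is needed. Otherwise take $F$ from Theorem 3.6 and put $W=\lfloor t^*/L_n\rfloor$. We use two observations.

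- Each horizon in $[t^*,t^*+W]$ is included with probability at least $\Gamma/(2t^*)$.
- Each term of $F$ has period at most $n^2$. The average of $F$ over the multiples of $q$ in $[0,W]$ is thus within $(n^2q/W)F(0)$ of $\bar F(q)$.

*Proof of the upper bound in Theorem 3.1.* Fix $\kappa(\alpha)<s<s'<1$ and $\alpha<\alpha'<\varphi(s)$. Take $\Gamma=e^{s'\Lambda_n}$, and take $q$ from Lemma C.1.

Then $n^2q/W=o(1)$. Since $F\le F(0)$, a positive constant fraction of the multiples $j$ of $q$ in $[0,W]$ satisfy $F(j)\ge\alpha'F(0)$. Theorem 3.6 gives $d_{t^*+j}\ge\alpha D$ for all of them. The probability that none is included is at most

$$\exp\big(-\Omega(\Gamma/(qL_n))\big)\le e^{-n^2}.$$

Hence $\mathrm{HC}_n(\alpha)=O(ne^{s'\Lambda_n})$. Let $s'$ decrease to $\kappa(\alpha)$. □

### C.3 The matching construction

**Construction.** Fix $\xi\in(0,1)$ and $\lambda\in[0,1)$, and put $X=\xi\Lambda_n$. List the primes in $(\sqrt n,X]$ in increasing order, dropping one if necessary to leave an even number $2k$. Assign them alternately to $f$ and $g$. By the prime number theorem, $k\sim X/\ln n$, and each machine's primes sum to $(\xi^2+o(1))n$.

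For each of its primes, a machine has a cycle of that length, advanced by every letter. One position on each cycle is marked. On its cycles, $f$ outputs $1$ at marks and $0$ elsewhere, while $g$ outputs $0$ at marks and $1$ elsewhere.

Both machines first read three blocks of length $r=\lceil\log_b(k\ln n)\rceil$, with output $0$ until the blocks are complete. The first block selects one of the modes *both*, *left*, and *right*, with probabilities $\lambda$, $(1-\lambda)/2$, and $(1-\lambda)/2$, up to $o(1)$. When $\lambda=0$, the mode *both* is omitted. The second block selects a cycle of $f$, and the third selects a cycle of $g$. Each cycle is selected with probability $(1+o(1))/k$.

The machines then enter their selected cycles at position zero, with two exceptions. In mode *left*, $g$ enters a sink with output $0$. In mode *right*, $f$ enters a sink with output $1$.

**State complexity.** Each machine remembers only the mode and its own selection. This takes $O(b^r+kr)=o(n)$ states, so $f,g\in\mathcal H_n$.

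**Disagreement.** At a horizon $t\ge3r$, call a cycle *aligned* if its mark is at position $t-3r$. Let $u$ and $v$ be the aligned fractions of the two machines' cycles, and put $y=(u+v)/2$. Then

$$d_t=(1-\lambda)y+\lambda\big(uv+(1-u)(1-v)\big)+o(1)\le V(y)+o(1),$$

where

$$V(y)=(1-\lambda)y+\lambda(1-2y+2y^2).$$

By the Chinese remainder theorem, some horizon aligns all cycles. Thus $d_{\mathbb N}(f,g)=1$ for every choice of marks.

*Proof of the lower bound in Theorem 3.1.* Fix $0<s<\kappa(\alpha)$. If $s\le1/2$, take $\lambda=0$, so that $V(y)=y$. If $s>1/2$, take $\lambda=1/(3-2s)$, so that $V(0)=V(s)=\lambda$. By convexity, in both cases

$$V(y)\le\varphi(s)<\alpha\qquad(0\le y\le s).$$

A horizon with $d_t\ge\alpha$ must therefore align more than $2sk$ cycles.

Choose the marks independently and uniformly. At a fixed horizon, the cycles are aligned independently, each with probability at most $n^{-1/2}$. Hence

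$$\Pr[d_t\ge\alpha]\le2^{2k}n^{-sk}=e^{-(s+o(1))X}.$$

An $\alpha$-faithful finite protocol contains such a horizon for every choice of marks. By the union bound, it has at least $e^{(s\xi+o(1))\Lambda_n}$ elements. Let $s$ increase to $\kappa(\alpha)$ and $\xi$ increase to $1$. □

### C.4 Quasi-polynomial protocols

*Proof of Theorem 3.3.*

**Upper bound.** Consider a term of a clock mixture, with clocks $A,B$ of periods $c,c'$. If $c\mid j$ and $c'\mid j'$, then the clocks disagree at one of $j$, $j'$, and $j+j'$. Otherwise

$$A(0)=A(j)=B(j)=B(j+j')=A(j+j')=A(j')=B(j')=B(0).$$

Take $j$ and $j'$ to be independent uniform multiples of $c$ and $c'$ modulo a common period. Their sum is a uniform multiple of $\gcd(c,c')$. Summing over terms gives

$$F(0)\le3\sum_q\bar F(q),$$

where $q$ ranges over the integers that divide some period. A period $c_i$ has at most $c_i/\sqrt{2n}$ divisors larger than $\sqrt{2n}$, so there are at most $\sqrt{8n}$ such integers. Some $q\le n$ therefore has $\bar F(q)\ge F(0)/(8.5\sqrt n)$.

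Apply the sampling argument of Appendix C.2 with $\Gamma=n^5L_n$, so that $W\ge n^5$. A fraction $\Omega(n^{-1/2})$ of the multiples $j$ of $q$ in $[0,W]$ have $F(j)\ge F(0)/(9\sqrt n)$. For these, $d_{t^*+j}\ge D/(10\sqrt n)$. All are missed with probability at most $e^{-\Omega(n^{3.5})}$, which suffices.

**Lower bound.** Use the construction of Appendix C.3 with $\lambda=0$ and $\xi=1/2$. Then $d_t\le2y$, so $d_t\ge\alpha$ requires at least $\lceil\alpha k\rceil$ aligned cycles. Since $k=o(\sqrt n)$, this has probability at most

$$(2k/\sqrt n)^{\lceil\alpha k\rceil}\le e^{-\alpha k}.$$

The union bound gives $\ln\mathrm{HC}_n(\alpha)\ge\alpha k=\Omega(\alpha\sqrt{n/\ln n})$.

**Counter-free machines.** Take the grid $t_0=0$, $t_{i+1}=t_i+1+\lfloor t_i/L_n\rfloor$, stopped once it passes $b^{7n}$. It has $O(nL_n)$ points. It contains every horizon up to $L_n$ and meets $[t^*,t^*+t^*/L_n]$ for every $t^*\le b^{7n}$.

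Choose $t^*$ by Corollary 3.5. If $t^*\le L_n$, it is on the grid. Otherwise all periods in Theorem 3.6 equal one, so $F$ is constant. The grid point in that interval then has disagreement at least $(1-O(1/\ln n))D$. □
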